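# Stability in stochastic programming with recourse – the price of estimated moments

Claude

*Autonomous unpublished manuscript*

The minimax solution of a simple recourse problem guarantees a certain expected profit for all distributions of the right-hand sides with given means and variances. We determine how much of this guarantee is lost, on average over the sample, by the best rule based on $N$ independent observations. The feasible set is a polyhedron and the technology matrix has full column rank. If the moments are known to lie in a sufficiently small ball, there are three possibilities (Theorem 1). When strict complementarity and a dual nondegeneracy condition hold at its centre, the loss is exactly zero from some finite $N$ on. When only the former holds, the loss is $e^{-\Theta(N)}$. When strict complementarity fails, it has exact order $1/(N\log N)$. The last two upper bounds extend to compact sets of moments (Theorem 2). With known variances, strict complementarity alone makes the local loss vanish for large $N$, while substituting the sample mean incurs a loss $O(N^{-2})$ whose coefficient is determined by the bias (Theorems 3, 4).

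*Key words:* Stochastic Programming, Minimax Approach, Estimated Moments, Strict Complementarity, Simple Recourse Problem, Unbiased Estimation.

## 1. Introduction

A minimax solution of a stochastic program comes with a guarantee: its expected profit is at least a known number for every distribution with the prescribed moments. If the moments must be inferred from observations, the solution becomes random and the guarantee is no longer automatic. This paper determines how much of it can be kept.

We work with the simple recourse problem

$$\text{maximize}\quad \Phi(x;F)=c^{\mathrm T}x-E_F\sum_{i=1}^m q_i(a_i^{\mathrm T}x-b_i)^+ \tag{1}$$

on $\mathscr X=\{x\in\mathbb R^n:Px=p,\ x\ge0\}$. For $\theta=(\eta,\sigma)\in\mathbb R^m\times(0,\infty)^m$, let $\mathscr F_\theta$ contain all distributions of $b$ with $Eb_i=\eta_i$ and $\operatorname{var}b_i=\sigma_i^2$. The components of $b$ may be dependent. The minimum of $\Phi(x;F)$ over $\mathscr F_\theta$ is (see [14, 17, 10])

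$$f(x;\theta)=c^{\mathrm T}x-\tfrac12\sum_{i=1}^m q_i\Big(a_i^{\mathrm T}x-\eta_i+\big[\sigma_i^2+(a_i^{\mathrm T}x-\eta_i)^2\big]^{1/2}\Big). \tag{2}$$

Assume throughout:

(i) All $q_i$ are positive, and the matrix $A$ with rows $a_i^{\mathrm T}$ has full column rank.

(ii) For some $\theta$, the function $f(\cdot\,;\theta)$ attains its maximum on $\mathscr X$.

Then every $\theta$ has a unique minimax solution $\hat x(\theta)$. We write $v(\theta)=f(\hat x(\theta);\theta)$.

Dupačová [5, Theorem 4] substituted an estimate of $\eta$ into (2) and proved that, under strict complementarity, the resulting solution is asymptotically normal. An error of order $N^{-1/2}$ in the solution lowers the smooth function $f$ by an amount of order $1/N$. That calculation, however, allows the distribution to be chosen anew after the sample has been seen. In a sampling model, the same $F$ produces the observations and the future right-hand side.

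Accordingly, let a *rule* be a Borel function $\delta$ of $N$ independent observations from $F$, with values in $\mathscr X$. For $F\in\mathscr F_\theta$ and a set $U$ of parameters, define the *loss* and the *price of estimation* by

$$L(\delta,F)=v(\theta)-E\,\Phi(\delta;F),\qquad R_N(U)=\inf_\delta\ \sup_{\theta\in U}\ \sup_{F\in\mathscr F_\theta}L(\delta,F). \tag{3}$$

The expectation is over the sample. A rule with nonpositive loss guarantees everything that could be guaranteed with the true moments.

For a small ball $U$, we show that $R_N(U)$ is eventually zero, or exponentially small, or of order $1/(N\log N)$. Strict complementarity separates the last case from the others. The first two are separated by degeneracy of a dual linear program.

**Example.** Let $n=1$, $m=2$, $\mathscr X=[0,\infty)$ and $a_i=q_i=1$. Let $U$ be a small ball whose centre has $\sigma_1=\sigma_2=1$. Theorem 1 gives the following prices.

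Table 1

| $c$ | $\eta_1=\eta_2$ | $\hat x$ | $R_N(U)$ for large $N$ |
|---|---|---|---|
| $2/5$ | $1$ | $1/4$ | $0$ |
| $1$ | $1$ | $1$ | $e^{-\Theta(N)}$ |
| $1$ | $0$ | $0$ | $\Theta(1/(N\log N))$ |

The least favourable marginals have two atoms, and between these atoms the expected profit is linear. Near such distributions only the mean of a bounded, sufficiently small decision error matters. The price therefore depends on which functions of $F$ can be the mean of a feasible rule.

Earlier work addresses different criteria. Limit laws without strict complementarity are given in [15, 11]. Delage and Ye [4] enlarge the moment set to a confidence region and obtain a guarantee with high probability. Besbes and Mouchtaki [1] compare newsvendor rules with the optimum for the true distribution and find the rate $N^{-1/2}$. We share their use of two-point distributions and of polynomials in the probabilities. The role of the mean decision near a critical two-point distribution also appears in [2].

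The closest idea is that of van der Hoeven [16], who lets the gap between a classification loss and its convex majorant absorb the cost of learning. His constant cumulative regret corresponds to a rate $1/N$. Here the majorant is the quadratic one underlying (2). We know of no earlier determination of (3).

## 2. General theorem

For given $x$ and $\theta$ put

$$X_i=a_i^{\mathrm T}x,\qquad r_i=[\sigma_i^2+(X_i-\eta_i)^2]^{1/2},\qquad u_i=\frac12+\frac{X_i-\eta_i}{2r_i}. \tag{1}$$

Then

$$\nabla_xf=g(u):=c-\sum_iq_iu_ia_i,\qquad \nabla_x^2f=-A^{\mathrm T}KA,\qquad K=\operatorname{diag}\Big(\frac{2q_iu_i(1-u_i)}{r_i}\Big). \tag{2}$$

Strict concavity and assumption (ii) give bounded upper level sets on $\mathscr X$. Since $f$ is Lipschitz in $\theta$ uniformly in $x$, the solution $\hat x(\theta)$ exists for every $\theta$ and is locally bounded. By (2) it is locally Lipschitz. Also $\Phi\le f+\frac12\sum q_i\sigma_i$, so the expectation in (1.3) is well defined.

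Let $F(x,r,u)$ be the distribution with independent components such that $b_i=X_i-r_i$ with probability $u_i$ and $b_i=X_i+r_i$ otherwise. Its moments are

$$\eta_i=X_i+r_i(1-2u_i),\qquad \sigma_i^2=4r_i^2u_i(1-u_i), \tag{3}$$

which inverts (1). At $x$, the concave function $\Phi(\cdot\,;F(x,r,u))$ has the same value and gradient as $f(\cdot\,;\theta)$. Taking $x=\hat x(\theta)$ shows that $R_N\ge0$.

Fix $\theta^0$, and let $x^0=\hat x(\theta^0)$, $X^0$, $r^0$, $u^0$ correspond to it. Denote

$$J=\{j:x_j^0>0\},\qquad \mathscr C=\{d:Pd=0,\ d_j\ge0\text{ for }j\notin J\},$$

$$\mathscr L=\{d:Pd=0,\ d_j=0\text{ for }j\notin J\},\qquad k=\dim\mathscr L,\qquad \mathscr D=\{u\in\mathbb R^m:g(u)\perp\mathscr L\}.$$

Optimality gives $u^0\in\mathscr D$. The two conditions are:

(S) $g(u^0)^{\mathrm T}d<0$ for all $d\in\mathscr C\setminus\mathscr L$.

(N) Every $u\in\mathscr D$ has at least $k$ components outside $\{0,1\}$.

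By the Goldman–Tucker theorem [6], (S) is equivalent to the existence of strictly complementary multipliers, as required in [5]. To interpret (N), replace $b$ by a constant and let $x$ range over $x^0+\mathscr L$. The dual of the resulting linear program has feasible set $\mathscr D\cap[0,1]^m$, and (N) says that all its basic solutions, feasible or not, are nondegenerate.

Under (S), every vector orthogonal to $\mathscr L$ and near $g(u^0)$ is negative on $\mathscr C\setminus\mathscr L$, because $\mathscr C$ is finitely generated. Apply this to the gradient at the maximizer of $f(\cdot\,;\theta)$ on the face $\mathscr X\cap(x^0+\mathscr L)$. For $\theta$ near $\theta^0$, it follows that this maximizer is $\hat x(\theta)$, that its support is $J$, and that (S) holds at $\theta$.

**Theorem 1.** *Let $U$ be the open ball with centre $\theta^0$ and a sufficiently small radius $\varepsilon>0$. There are positive constants $\kappa,C,N_0$ such that, for all $N\ge N_0$:*

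A. *If* (S) *and* (N) *hold, then $R_N(U)=0$, and a rule attains this value.*

B. *If* (S) *holds and* (N) *fails, then $e^{-CN}\le R_N(U)\le e^{-\kappa N}$.*

C. *If* (S) *fails, then*

$$\frac{\kappa}{N\log N}\le R_N(U)\le\frac{C}{N\log N}.$$

**Proof.** The symbols $C,\kappa$ denote positive constants which may change from line to line. In parts (a)–(e), these constants and those in $O(\cdot)$ do not depend on $\varepsilon,\theta,F$ or $N$.

(a) *Reduction to the mean of the rule.* Let $\theta\in U$ and $F\in\mathscr F_\theta$. Until the end of (e), $X,r,u$ refer to $\hat x=\hat x(\theta)$, and $\hat d=\hat x-x^0=O(\varepsilon)$. Put

$$w_i=|b_i-X_i|-r_i,\qquad s^2=\sum_iEw_i^2.$$

From $E(b_i-X_i)^2=r_i^2$ we get $Ew_i=-Ew_i^2/(2r_i)$. Hence $s=O(1)$ and

$$\Phi(\hat x;F)=v(\theta)+\sum_i\frac{q_i}{4r_i}Ew_i^2. \tag{4}$$

Choose $\rho\in(0,1]$ and $\varepsilon$ so small that $x^0+d\in\mathscr X$ for all $d\in\mathscr C$ with $|d|\le\rho$, and that $|a_i^{\mathrm T}(x-\hat x)|\le r_i/2$ whenever $|x-x^0|\le\rho$. Let $\iota_i$ be the indicator of $b_i\le X_i^0$, and put

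$$\bar u=E\iota,\qquad \tilde b_i=X_i+r_i(1-2\iota_i).$$

If $|b_i-X_i|>r_i/2$, then $|b_i-\tilde b_i|=|w_i|$. Otherwise $|w_i|\ge r_i/2$ and $|b_i-\tilde b_i|\le3|w_i|$. This second event has probability $O(s^2)$. Consequently,

$$E|b-\tilde b|^2\le9s^2,\qquad \bar u_i-u_i=\frac{E(b_i-\tilde b_i)}{2r_i}=O(s). \tag{5}$$

Let $|x-x^0|\le\rho$. Outside the second event,

$$(a_i^{\mathrm T}x-b_i)^+-(X_i-b_i)^+=\iota_i\,a_i^{\mathrm T}(x-\hat x),$$

and on it the two sides differ by at most $|a_i^{\mathrm T}(x-\hat x)|$. Thus

$$\Phi(x;F)=\Phi(\hat x;F)+g(\bar u)^{\mathrm T}(x-\hat x)+O(s^2|x-\hat x|). \tag{6}$$

After reducing $\rho$ and $\varepsilon$, (4) and (6) give a constant $\gamma>0$ such that every rule with $|\delta-x^0|\le\rho$ satisfies

$$L(\delta,F)\le-\gamma s^2+g(\bar u)^{\mathrm T}(\hat x-E\delta). \tag{7}$$

From now on $\rho$ and $\gamma$ are fixed.

(b) *Two statistics for the slope.* Let $G>0$ bound $|g|$ on $[0,1]^m$. For a vector $e$ with $|e|\le1$, the observable variable $Z=e^{\mathrm T}g(\iota)/G$ lies in $[-1,1]$ and has mean $t=e^{\mathrm T}g(\bar u)/G$.

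Given $M$ observations of $Z$, keep the first $2h+1$, where $h=\lfloor(M-1)/2\rfloor$. Replace them by independent random signs having these observations as conditional means. Let $V_M\in[-1,1]$ be the conditional expectation of the majority sign, given the data. The beta formula for binomial tails gives

$$EV_M=\psi_M(t)=\frac{\int_0^t(1-y^2)^h\,dy}{\int_0^1(1-y^2)^h\,dy}.$$

The denominator is at most $2/\sqrt M$. The function $\psi_M$ is odd, and $1-\psi_M$ is log-concave on $[0,1]$, being the tail of a log-concave density. Its logarithm lies below the tangent at zero, so

$$1-\psi_M(t)\le e^{-\sqrt M\,t/2},\qquad 0\le t\le1. \tag{8}$$

Next, let $0<\lambda\le\frac12$ and $l=\lfloor\log_2(1/\lambda)\rfloor$, and suppose that $N'\ge l$ observations are available. Form $l$ disjoint groups of size $M=\lfloor N'/l\rfloor$ and put

$$W_\lambda=\lambda\prod_{\nu=1}^l\big(1+V_M^{(\nu)}\big)\in[0,1].$$

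We claim that

$$t(\alpha-EW_\lambda)\le\frac{3(\alpha-\lambda)^2}{\lambda\sqrt{N'l}}\qquad\text{for all }0\le\alpha\le\tfrac14. \tag{9}$$

Write $\mu=l\sqrt M/2\ge\sqrt{N'l}/3$. If $t<0$ and $z=\mu|t|$, then (8) gives $EW_\lambda\le\lambda/(1+z)$. The left side of (9) is therefore at most

$$\frac1\mu\cdot\frac z{1+z}\,\big(\lambda-\alpha(1+z)\big).$$

When this is positive, the middle factor is at most $(\lambda-\alpha)/\lambda$ and the last is at most $\lambda-\alpha$. This proves (9) for $t<0$.

If $t\ge0$, then $EW_\lambda\ge\lambda H(\sqrt M\,t/2)$, where $H(y)=(2-e^{-y})^l$. The derivative $H'$ is log-concave, with $H'(0)=l$ and $H'(\log l)\ge2^{l-2}\ge l/2$. Hence $H(y)\ge1+ly/2$ on $[0,\log l]$. Beyond that interval, $\lambda H(y)\ge\lambda2^{l-1}>\frac14$. Thus

$$EW_\lambda\ge\min\{\lambda(1+\mu t/2),\tfrac14\},$$

and maximizing $t(\alpha-\lambda)-\lambda\mu t^2/2$ over $t$ completes the proof of (9).

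(c) *Statistics for the atoms.* Call two independent observations $b,b'$ an *$i$-split pair* if their indicators $\iota_i$ differ. This has probability $2\bar u_i(1-\bar u_i)$, and on such a pair $(\tilde b_i+\tilde b_i')/2=X_i$.

Choose $C_0$ with $|a_i^{\mathrm T}\hat d|\le C_0\varepsilon$ on $U$. On an $i$-split pair, let $Y_i$ be $(b_i+b_i')/2-X_i^0$ truncated to $[-C_0\varepsilon,C_0\varepsilon]$. On other pairs put $Y_i=0$. By (5),

$$E\big[(Y_i-a_i^{\mathrm T}\hat d)^2;\ i\text{-split}\big]\le9s^2,\qquad EY_i=2u_i(1-u_i)a_i^{\mathrm T}\hat d+O(s). \tag{10}$$

Among $\lfloor N/4\rfloor$ disjoint pairs, let $Y_i^*$ be the value of $Y_i$ at the first $i$-split pair, or zero if there is none. With $A^+=(A^{\mathrm T}A)^{-1}A^{\mathrm T}$, we have

$$|A^+Y^*|=O(\varepsilon),\qquad E|A^+Y^*-\hat d|^2\le C(s^2+e^{-\kappa N}). \tag{11}$$

Indeed, if $s$ is below a suitable constant, the probability of an $i$-split is bounded away from zero by (5). The first such pair has the distribution of a pair conditioned to be $i$-split, so (10) applies. For larger $s$, (11) follows from boundedness.

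(d) *Upper bounds in cases A and B.* Assume (S), so that $\hat d\in\mathscr L$ and $u\in\mathscr D$. If $k=0$, the constant rule $x^0$ has nonpositive loss. Let $k\ge1$, and suppose that a statistic $T$ with values in $\mathscr L$ satisfies

$$|T|\le C\varepsilon,\qquad |ET-\hat d|\le Cs+\beta. \tag{12}$$

Take an orthonormal basis $e_1,\dots,e_k$ of $\mathscr L$. Let $V_{M,j}$ and $t_j$ belong to $e_j$ as in (b). With $\rho'=\rho/(2k)$, put

$$\delta=x^0+T+\rho'\sum_jV_{M,j}\,e_j.$$

Write $\Delta_j=e_j^{\mathrm T}(\hat d-ET)$. For small $\varepsilon$ we have $|\delta-x^0|\le\rho$ and $|\Delta_j|\le\rho'/2$. By (7),

$$L(\delta,F)\le-\gamma s^2+G\sum_j|t_j|\big(|\Delta_j|-\rho'\psi_M(|t_j|)\big).$$

A summand can be positive only if $\psi_M(|t_j|)<\frac12$. In that range (8) gives $\psi_M(|t_j|)\ge\sqrt M|t_j|/4$, so the summand is at most $\Delta_j^2/(\rho'\sqrt M)$. For a sufficiently large fixed $M$, we conclude that

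$$L(\delta,F)\le-\gamma s^2+\frac{G(Cs+\beta)^2}{\rho'\sqrt M}\le\beta^2. \tag{13}$$

By (11), the orthogonal projection of $A^+Y^*$ on $\mathscr L$ satisfies (12) with $\beta=Ce^{-\kappa N}$. This proves the upper bound in B.

For A we need $\beta=0$. Call a $k$-element set $B$ of indices a basis if the forms $d\mapsto a_i^{\mathrm T}d$, $i\in B$, are independent on $\mathscr L$. Put

$$\pi_B(u)=\prod_{i\in B}2u_i(1-u_i).$$

Under (N), these polynomials have no common zero among the complex solutions of the equations defining $\mathscr D$. At such a zero, the forms with $u_i\notin\{0,1\}$ would have rank less than $k$. On $\mathscr L$, the real form $c-\sum_{u_i=1}q_ia_i$ would lie in their complex span. It would then be a real combination of fewer than $k$ of them, giving a point of $\mathscr D$ which violates (N).

By Hilbert's Nullstellensatz [3], real polynomials without a common complex zero generate the unit ideal. Hence there are real polynomials $\varphi_B$ with $\sum_B\varphi_B\pi_B=1$ on $\mathscr D$. For each basis choose $e_{B,i}\in\mathscr L$ such that $d=\sum_{i\in B}e_{B,i}\,a_i^{\mathrm T}d$ on $\mathscr L$. The vector polynomials

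$$h_i(u)=\sum_{B\ni i}\varphi_B(u)\,\pi_{B\setminus\{i\}}(u)\,e_{B,i}$$

then satisfy

$$\sum_i2u_i(1-u_i)\,h_i(u)\,a_i^{\mathrm T}d=d\qquad(u\in\mathscr D,\ d\in\mathscr L). \tag{14}$$

Replace each monomial of $h_i$ by a product of indicators $\iota_j$ taken from distinct observations, as in [7]. This gives a bounded unbiased estimate $\hat h_i$ of $h_i(\bar u)$ from a fixed number of observations. Compute all $Y_i$ from one further pair, and put $T=\sum_i\hat h_iY_i$. By (5), (10) and (14),

$$ET=\sum_ih_i(\bar u)\,EY_i=\hat d+O(s).$$

Thus (12) holds with $\beta=0$, and (13) proves A.

(e) *Upper bound in case C.* Let $e_j$ now be finitely many generators of the cone $\mathscr C$, scaled so that $\sum|e_j|\le\rho$. Hoffman's error bound [8] gives the following: for every $\alpha'\ge0$ and $d\in\mathscr C$, there is $\alpha\ge0$ with

$$\sum_j\alpha_je_j=d,\qquad |\alpha-\alpha'|\le C\Big|d-\sum_j\alpha_j'e_j\Big|.$$

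Compute $Y^*$ from the first half of the sample and project $A^+Y^*$ on $\mathscr C$. Let $\alpha'\ge0$ be the coefficient vector of least norm representing this projection. Then $\alpha'=O(\varepsilon)$. By (11), $\hat d$ has a representation $\alpha\ge0$, depending on the first half, such that

$$\alpha_j\le\tfrac14,\qquad E|\alpha-\alpha'|^2\le C(s^2+e^{-\kappa N}).$$

Put $\tau=(N\log N)^{-1/2}$ and $\lambda_j=\alpha_j'+D\tau$, where $D$ is a constant to be chosen. From the remaining $N'\ge N/2$ observations compute the statistic $W_{\lambda_j}$ belonging to $e_j$. Define

$$\delta=x^0+\sum_jW_{\lambda_j}e_j.$$

This rule is feasible and lies within $\rho$ of $x^0$. For large $N$, the denominator in (9) is at least $D/3$. For $\lambda_j\le N^{-1/4}$ this follows from $l\ge\frac14\log N$; for larger $\lambda_j$ the denominator is at least $N^{1/4}/\sqrt2$. Apply (9) conditionally on the first half. Then (7) yields

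$$L(\delta,F)\le-\gamma s^2+\frac CD\big(s^2+e^{-\kappa N}+D^2\tau^2\big),$$

with $C$ independent of $D$. Taking $D\ge C/\gamma$ gives $L(\delta,F)=O(\tau^2)$.

(f) *Lower bound in case C.* Constants may now depend on $U$. For $F=F(x,r,u)$ with moments $\theta$, direct evaluation of (1.1) gives

$$L(\delta,F)=v(\theta)-f(x;\theta)+E\big[g(u)^{\mathrm T}(x-\delta)+\omega(\delta-x)\big], \tag{15}$$

where

$$\omega(d)=\sum_iq_i\big[u_i(-a_i^{\mathrm T}d-r_i)^++(1-u_i)(a_i^{\mathrm T}d-r_i)^+\big].$$

For $(r,u)$ near $(r^0,u^0)$, we have $\omega(d)\ge\kappa(|d|-C_1)^+$ with a fixed $C_1$.

If (S) fails, there are $d\in\mathscr C$ and $j\notin J$ with $g(u^0)^{\mathrm T}d=0$ and $d_j>0$. Since $A$ has full column rank, we can choose $u^\pm=u^0+O(\tau)$ such that

$$g(u^\pm)^{\mathrm T}x=g(u^0)^{\mathrm T}x\pm\tau x_j\qquad\text{for all }x.$$

For large $N$, the moments $\theta^\pm$ of $F_\pm=F(x^0,r^0,u^\pm)$ lie in $U$. The derivative of $f(\cdot\,;\theta^+)$ at $x^0$ in direction $d$ is $\tau d_j$, and its Hessian is bounded. Thus $v(\theta^+)-f(x^0;\theta^+)\ge\kappa_1\tau^2$ for some $\kappa_1>0$.

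For any rule, put $Q=\min\{\delta_j,C_1\}\ge0$. Since $g(u^0)^{\mathrm T}(x^0-\delta)\ge0$, (15) gives, for large $N$,

$$L(\delta,F_-)\ge\tau E_-Q,\qquad L(\delta,F_+)\ge\kappa_1\tau^2-\tau E_+Q. \tag{16}$$

Let $\ell=\log N$. The likelihood ratio of $F_+$ to $F_-$ is $1+O(\tau)$ and has mean one under $F_-$. As $\ell\tau\to0$, its $\ell$th moment is at most $1+C\ell^2\tau^2$. The likelihood ratio of the whole sample therefore has $L^\ell$-norm at most $\exp(CN\ell\tau^2)=e^C$. Hölder's inequality and $Q\le C_1$ give

$$E_+Q\le C(E_-Q)^{1-1/\ell}.$$

Suppose that both losses in (16) are at most $\zeta\tau^2$, with $0<\zeta\le\min\{1,\kappa_1/2\}$. Using $\tau^{-1/\ell}\le e$, we obtain

$$\kappa_1\tau/2\le C(\zeta\tau)^{1-1/\ell}\le C\zeta^{1/2}\tau.$$

Hence $\zeta$ is bounded away from zero, as required.

(g) *Lower bound in case B.* Let $u^1\in\mathscr D$ violate (N). Choose a small fixed $d\in\mathscr L$, $d\neq0$, with $a_i^{\mathrm T}d=0$ whenever $u_i^1\notin\{0,1\}$. Put

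$$x^1=x^0+d,\qquad r_i^1=r_i^0+(2u_i^1-1)a_i^{\mathrm T}d,\qquad u(y)=u^0+y(u^1-u^0).$$

Suppose that a rule has loss at most $\zeta\in(0,1]$ on $U$. Let $(x,r)$ be either $(x^0,r^0)$ or $(x^1,r^1)$. By (S), there is $y_0\in(0,1)$ such that

$$g(u(y))^{\mathrm T}(x-x')\ge0\qquad(x'\in\mathscr X,\ |y|\le y_0).$$

We take $d$ and $y_0$ small enough that the moments of all $F(x,r,u(y))$ lie in $U$.

At $u=u^0$, (15) gives $E\omega(\delta-x)\le1$. Every possible sample has probability at least $e^{-CN}$, so $|\delta-x|\le e^{CN}$ on all these samples. It follows that

$$\chi(u)=E_{F(x,r,u)}\delta-x$$

is a polynomial in $u$ of degree at most $mN$, whose derivatives of first order are bounded by $e^{CN}$ on $[0,1]^m$.

Let $|y|\le y_0$, and obtain $u'$ from $u(y)$ by adding $\pm t$ to component $i$. For $0<t\le t_0$, with $t_0$ small and fixed, (15) gives

$$\pm t\,q_i\,a_i^{\mathrm T}\chi(u')\le\zeta.$$

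Take $t=t_0\sqrt\zeta$, and use both signs and all $i$. This yields $|\chi(u(y))|\le e^{CN}\sqrt\zeta$ for $|y|\le y_0$.

A polynomial of degree at most $h$ which is bounded by one on $[-y_0,y_0]$ has modulus at most $(2/y_0)^h$ at $y=1$. This is a consequence of the extremal property of Chebyshev polynomials [13]. Therefore

$$|\chi(u^1)|\le e^{CN}\sqrt\zeta. \tag{17}$$

The polynomial $\chi(u)+x$, evaluated at $u^1$, involves only the lower atom of $b_i$ when $u_i^1=1$, only the upper atom when $u_i^1=0$, and both atoms otherwise. By construction, these atoms are the same for $(x^0,r^0)$ and $(x^1,r^1)$. The two values of $\chi(u^1)$ thus differ by exactly $d$, up to sign. By (17), $|d|\le2e^{CN}\sqrt\zeta$, so $\zeta\ge e^{-CN}$. ∎

**Remark 1.** Condition (N) depends on $\theta^0$ only through the optimal face. It holds on every face for all $c$ outside finitely many hyperplanes. It also holds whenever $m=k$, since then $\mathscr D=\{u^0\}$. In part (g), the degenerate point $u^1$ need not be a vector of probabilities. Even an infeasible dual solution can prevent exact attainment of $v(\theta)$.

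**Remark 2.** The logarithm in case C comes from rare decisions of fixed size. The probability $\lambda$ of an event can have logarithmic derivative of order $\sqrt{N\log(1/\lambda)}$ with respect to a Bernoulli parameter, as is familiar from the level-one inequality [12]. Part (b) attains this order and part (f) uses its optimality.

## 3. Special cases

The rules of Section 2 use the centre of $U$. We first remove this localization, at an exponentially small additional cost. We then turn to known variances, the setting of [5, Theorem 4].

**Theorem 2.** *Let $\Theta\subset\mathbb R^m\times(0,\infty)^m$ be compact and nonempty. Then*

$$R_N(\Theta)=O\big(1/(N\log N)\big).$$

*This order is exact if* (S) *fails at an interior point of $\Theta$. If* (S) *holds throughout $\Theta$, then $R_N(\Theta)\le Ce^{-\kappa N}$ for some $C,\kappa>0$.*

**Proof.** The lower bound follows from Theorem 1. Choose $h>0$ so that the closed $3h$-neighborhood of $\Theta$ lies in the parameter space and, for the last assertion, in the open set where (S) holds. Cover this neighborhood by finitely many balls from Theorem 1. There is $h'\in(0,h]$ such that every closed ball of radius $h'$, centred within $2h$ of $\Theta$, lies in a member of the cover.

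Let $\mathscr X_0\subset\mathscr X$ be a compact set containing $\hat x(\Theta)$ and all values of the corresponding rules. Choose $B\ge|X_i|+r_i$ for all $i$, $x\in\mathscr X_0$ and $\theta\in\Theta$. Truncate all observations componentwise to $[-B,B]$, and denote the truncated vector, its distribution and its moments by $b',F',\theta'$. On $\mathscr X_0$,

$$\Phi(x;F)=\Phi(x;F')-\Delta,\qquad \Delta=\sum_iq_iE(-B-b_i)^+.$$

At $x=\hat x(\theta)$, let $r_i'^2=E(b_i'-X_i)^2$. Then

$$r_i^2-r_i'^2\ge2(B-|X_i|)E|b_i-b_i'|,$$

so $r_i-r_i'\ge E|b_i-b_i'|$. Substitution into (1.2) gives $f(x;\theta')-\Delta\ge v(\theta)$. Thus, when $\theta'$ is in the parameter space, the loss under $F$ of a rule based on the truncated data and taking values in $\mathscr X_0$ is at most its loss under $F'$. Also $|b_i-b_i'|\le|w_i|$, whence $|\theta'-\theta|\le\sqrt2\,s$.

By Hoeffding's inequality, half of the sample estimates $\theta'$ to within $h'$, except with exponentially small probability. If the estimate lies within $2h$ of $\Theta$, choose a member of the cover containing its $h'$-neighborhood. Apply the rule of that member to the other half.

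Otherwise, barring the exceptional event, $s\ge h/\sqrt2$. By (2.4), $\Phi(\hat x(\theta);F)$ then exceeds $v(\theta)$ by a fixed positive amount. Use the other half to select the empirically best point of a sufficiently fine fixed finite net in $\mathscr X_0$. Its profit is at least $v(\theta)$, again except with exponentially small probability. On the exceptional events the loss is bounded above, since $\Phi\ge f$. ∎

When the variances are known, condition (N) can be dropped.

**Theorem 3.** *Assume* (S) *at $\theta^0=(\eta^0,\sigma^0)$. For sufficiently small $\varepsilon>0$ and all sufficiently large $N$, there is a rule with*

$$E\,\Phi(\delta;F)\ge v(\eta,\sigma^0)\qquad\text{whenever }|\eta-\eta^0|<\varepsilon\text{ and }F\in\mathscr F_{(\eta,\sigma^0)}.$$

**Proof.** For one pair $b,b'$ put

$$H_i=\frac{\min\{|b_i-b_i'|,\,3r_i^0\}^2}{2(\sigma_i^0)^2}.$$

This is a bounded Lipschitz function. On an $i$-split pair, its value at $(\tilde b,\tilde b')$ is $1/(2u_i(1-u_i))$ by (2.3). It therefore serves as an inverse probability weight in the sense of [9]. By (2.5) and (2.10),

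$$E(H_iY_i)=a_i^{\mathrm T}\hat d+O(s).$$

The projection of $A^+(H_iY_i)_{i\le m}$ on $\mathscr L$ satisfies (2.12) with $\beta=0$. Now apply (2.13). ∎

Finally, we evaluate the substitute solution of [5], namely $\delta^N=\hat x(\bar y^N,\sigma^0)$, where $\bar y^N$ is the sample mean. Under (S), the implicit function theorem shows that $\hat x$ is smooth near $\theta^0$. Put

$$\beta(\Sigma)=\frac12\sum_{i,j}\Sigma_{ij}\frac{\partial^2\hat x(\theta^0)}{\partial\eta_i\,\partial\eta_j}.$$

Let $\mathscr S$ be the compact set of covariance matrices of distributions having the same marginals as $F(x^0,r^0,u^0)$.

**Theorem 4.** *Assume* (S) *at $\theta^0$, and evaluate $K$ in* (2.2) *at $(x^0,\theta^0)$. Then*

$$\sup_{F\in\mathscr F_{\theta^0}}L(\delta^N,F)=\frac1{2N^2}\max_{\Sigma\in\mathscr S}\beta(\Sigma)^{\mathrm T}A^{\mathrm T}KA\,\beta(\Sigma)+O(N^{-5/2}). \tag{1}$$

**Proof.** Use part (a) of the proof of Theorem 1 with $\theta=\theta^0$. Write $\xi=\bar y^N-\eta=\xi'+\xi''$, where $\xi'$ is the centred sample mean of the bounded vectors $\tilde b$. Then $E|\xi'|^6=O(N^{-3})$ and $E|\xi''|^2=O(s^2/N)$. Fix a small $h>0$. Distinguishing which of $|\xi'|,|\xi''|$ is larger gives

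$$E[|\xi|^2;|\xi|>h]=O(N^{-3}+s^2/N),\qquad E[|\xi|^3;|\xi|\le h]=O(N^{-3/2}+s^2/N).$$

We have $f(\delta^N;\theta)\ge v(\theta)-C|\xi|$. Concavity and boundedness of the level sets imply $|\delta^N-x^0|\le C(1+|\xi|)$. Replacing $\delta^N$ by $x^0$ on $\{|\xi|>h\}$ therefore changes the loss by $O(N^{-3}+s^2/N)$.

The modified rule takes values in $x^0+\mathscr L$. By Taylor's formula, its mean is

$$x^0+\beta(\Sigma_F)/N+O(N^{-3/2}+s^2/N),$$

where $\Sigma_F$ is the covariance matrix of $F$. Put $y_i=q_i(\bar u_i-u_i)$. Equations (2.4) and (2.6) yield

$$L(\delta^N,F)=-\sum_i\frac{q_i}{4r_i}Ew_i^2+\frac1N\sum_iy_i\,a_i^{\mathrm T}\beta(\Sigma_F)+O(s^2N^{-1/2}+sN^{-3/2}+N^{-3}). \tag{2}$$

For large $N$ this is negative unless $s=O(1/N)$. Since the supremum is nonnegative, we may restrict attention to such $F$. The remainder in (2) is then $O(N^{-5/2})$. Moreover, $\Sigma_F$ is within $O(s)$ of $\mathscr S$: replace $b$ by $\tilde b$, and switch atoms with probability $O(s)$ to restore the marginal probabilities $u_i$.

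Here $b_i-\tilde b_i=(1-2\iota_i)w_i$ and $Ew_i=O(s^2)$. Thus (2.5) gives

$$r_i(\bar u_i-u_i)=-\operatorname{cov}(\iota_i,w_i)+O(s^2).$$

By the Cauchy–Schwarz inequality,

$$\frac{q_i}{4r_i}Ew_i^2\ge\frac{y_i^2}{2K_{ii}}-O(s^3), \tag{3}$$

with equality up to $O(s^3)$ when $w_i$ is a function of $\iota_i$. Maximizing over $y$ in (2) proves the upper bound in (1).

For the lower bound, take a maximizing $\Sigma$. Use two-point marginals with moments $\theta^0$, whose lower atoms have probabilities

$$u_i+K_{ii}\,a_i^{\mathrm T}\beta(\Sigma)/(q_iN).$$

Couple them so that the covariance matrix is $\Sigma+O(1/N)$. Then $s=O(1/N)$, equality holds in (3) up to its remainder, and (2) gives (1). ∎

**Remark 3.** Let $\Lambda=\partial\hat x(\theta^0)/\partial\eta$ be the derivative computed in [5]. Differentiating the optimality equations twice gives

$$\beta(\Sigma)=\tfrac32\Lambda\Big(\frac{2u_i^0-1}{r_i^0}\big[(I-A\Lambda)\Sigma(I-A\Lambda)^{\mathrm T}\big]_{ii}\Big)_{i\le m}.$$

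In the first row of Table 1, the maximum in (1) is attained at correlation $-\frac14$. There $\beta=-\frac9{20}$ and $A^{\mathrm T}KA=\frac{64}{125}$. The substitute solution thus loses asymptotically $162/(3125N^2)$, whereas the rule of Theorem 3 loses nothing.

**Remark 4.** All guarantees are expectations over the sample. The rules of Theorems 1–3 need not converge to $\hat x(\theta)$, since they move towards higher profit whenever the data reveal a slope. Exact attainment has been proved only on small sets of moments, and the constants have not been optimized. For known variances without (S), the upper bound of case C remains valid, but we have not determined the exact price.
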